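# A Short Regret Analysis of the Piecewise-Stationary Combinatorial Semi-Bandit with Causally Related Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nourani-Koliji, Bilaj, Rezaei Balef and Maghsudi bounded the regret of PS-SEM-UCB-Gr, a semi-bandit policy that learns a causal graph and restarts groups of arms when it detects a change. We give a short proof of their theorem, for the same policy and with the same constants. The proof counts restarts. Each restart has a bounded expected cost, whether the alarm behind it was true or false, and the expected number of restarts satisfies one linear inequality. There is no recursion over change-points and no conditioning on successful detection. The resulting bound holds in every environment, depends on the expected total delay rather than the maximum delay, and has a smaller false-alarm term.

## 1 Introduction

In a multi-armed bandit, an agent repeatedly picks an arm and observes its random reward. The agent's regret is its expected loss against the best choice. Upper Confidence Bound (UCB) policies keep this loss logarithmic in the horizon [3]. They extend to combinatorial semi-bandits, where several arms are picked and observed together [4, 5], and to rewards that propagate through an unknown causal graph [2].

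In a piecewise-stationary environment, the reward distributions jump at unknown times. A common response is to run a change-point detector and discard old samples after an alarm [6, 7, 8, 11]. Nourani-Koliji et al. [1] let the causal graph change as well. Their policy, PS-SEM-UCB-Gr, restarts only the group of the arm that raised the alarm. Their main theorem bounds its regret for an arbitrary grouping.

Most analyses of such policies are built around the event that every change so far was detected promptly and without false alarms. Cao et al. [7] and Zhou et al. [8] split the regret along such events, one change-point after another. Besson et al. [6] use one event for the whole horizon. The modular analyses [9, 10] keep this decomposition. The one in [9] also restarts all arms together and hides forced-exploration samples from the bandit algorithm, so it does not cover PS-SEM-UCB-Gr. The analysis in [1] starts from a separate stationary regret bound and divides time into stationary segments. Its details are in a supplement that was not available to us, so we follow the statement and conventions of the main text.

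In this work, we divide time at the policy's own restarts and treat a false alarm as one more restart. The good events then disappear, and so does the need to order the alarms of different groups. The only tail bounds used are Hoeffding's inequality and the false-alarm level for which the detector's threshold is chosen.

Several ingredients are known. The optimism argument comes from [3, 4, 5]. The closest earlier idea is due to Liu, Lee and Shroff [11], who express the regret of a single-play policy through its expected delay and expected number of false alarms. Gafni, Iyengar and Zeevi [12, Lemma C.3] also count restarts as changes plus false alarms. We close this count by a self-bounding inequality and carry it out for group restarts. We also account for exploration and graph learning precisely enough to obtain the constants of [1].

**Section 2** describes the problem and **Section 3** the policy. **Section 4** states the results, and **Section 5** concludes. All proofs are in the appended **Supplementary Material**.

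## 2 Problem Formulation

There are $K$ base arms $\mathcal K=\{1,\dots,K\}$ and $T$ rounds. The reward vectors $\mathbf b_t\in[0,1]^K$ are independent across rounds, and $b_{k,t}$ has law $\theta_{k,t}$ with mean $\mu_{k,t}$. The causal graph in round $t$ is acyclic and has a nonnegative weighted adjacency matrix $\mathbf W_t$. The laws and graphs are fixed before play. If they are drawn at random, we condition on them.

In round $t$ the agent selects $\mathbf x_t\in\mathcal X=\{\mathbf x\in\{0,1\}^K:\|\mathbf x\|_0\le m\}$, where $m\ge1$. It observes
$$\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t,\qquad \mathbf y_t=\mathbf W_t\mathbf y_t+\mathbf z_t,$$
and earns $\mathbf c^\top\mathbf y_t$ for a known $\mathbf c\in\{0,1\}^K$. The vector $\mathbf w_t^\top=\mathbf c^\top(\mathbf I-\mathbf W_t)^{-1}=\mathbf c^\top\sum_{j\ge0}\mathbf W_t^j$ is nonnegative. The expected payoff, the gap and the regret are
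$$\psi_t(\mathbf x)=\sum_k w_{k,t}\mu_{k,t}x_k,\qquad \Delta_t(\mathbf x)=\psi_t(\mathbf x_t^*)-\psi_t(\mathbf x),\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_t(\mathbf x_t),$$
where $\mathbf x_t^*$ maximizes $\psi_t$ over $\mathcal X$.

A known partition $G$ divides the arms into groups $g$ of size $K_g$. A *segment* of $g$ is a maximal interval of rounds on which the laws of all its arms are constant. Group $g$ has $N_g$ segments, and $N_G=\sum_gN_g$. Likewise, $N_{\mathbf W}$ is the number of *graph segments*, the maximal intervals on which $\mathbf W_t$ is constant.

## 3 The Learning Algorithm

We recall the policy of [1]. Its parameters are $p,\delta\in(0,1)$.

### 3.1 Group Restart Strategy

At the end of round $t$, let $\tau_k$ be the last restart time of arm $k$, initially $0$. Let $n_{k,t}$ and $\hat\mu_{k,t}$ be the number and the average of its samples from rounds $\tau_k+1,\dots,t$. When $n_{k,t}\ge1$, its index is
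$$U_{k,t}=\hat\mu_{k,t}+\rho_{k,t},\qquad \rho_{k,t}=\sqrt{\frac{(m+1)\log(t-\tau_k)}{n_{k,t}}}.$$

Whenever an arm is played, a generalized likelihood ratio test is applied to its $n$ stored samples. The test fires if
$$\max_{1\le a<n}\Big[a\,\mathrm{kl}(\hat\beta_{1:a},\hat\beta_{1:n})+(n-a)\,\mathrm{kl}(\hat\beta_{a+1:n},\hat\beta_{1:n})\Big]\ge\gamma(n,\delta).$$
Here $\hat\beta_{i:j}$ averages samples $i$ to $j$, and $\mathrm{kl}$ is the binary relative entropy. The threshold $\gamma(n,\delta)$, of order $\log(n/\delta)$, is that of [6, Lemma 2], which states the following.

> **(F)** For an i.i.d. sequence in $[0,1]$, the probability that the test fires on some prefix is at most $\delta$.

An *alarm* of $g$ is a round $t$ in which the test fires for some arm of $g$. The policy then sets $\tau_k=t$ for all $k\in g$. It also adds these arms to a set $\Omega$, which is initially empty.

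### 3.2 Piece-wise Static Graph Learning

A *graph-learning phase* (GLDG in [1]) takes $K$ consecutive rounds. It plays the columns of a matrix with unit diagonal [2, Section 3.2], so it plays every arm. All other rounds are *normal*. In a normal round $t$, the policy holds a regularized least-squares estimate $\hat{\mathbf W}_{t-1}$ of the graph.

A phase starts in round 1. Another starts after each normal round with $\mathbf y_t\ne\hat{\mathbf W}_{t-1}\mathbf y_t+\mathbf z_t$, which can happen only if $\hat{\mathbf W}_{t-1}\ne\mathbf W_t$.

### 3.3 The PS-SEM-UCB-Gr Algorithm

Normal rounds are of two kinds.

- **Forced round** ($\Omega\ne\varnothing$). Remove any one arm from $\Omega$ and play a super arm that contains it.
- **Index round** ($\Omega=\varnothing$). Play a maximizer of $\mathbf c^\top(\mathbf I-\hat{\mathbf W}_{t-1})^{-1}\operatorname{diag}(\mathbf U_{t-1})\mathbf x$ over $\mathcal X$.

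Let $L=\lfloor K/p\rfloor$, and let $\tau'$ be the time of the latest alarm of any group, initially $0$. At the end of a normal round $t$, if $t-\tau'$ is a positive multiple of $L$, the policy sets $\Omega=\mathcal K$. We call this a *refill*.

Refills are at least $L$ rounds apart and none precedes round $L$, so there are at most $T/L$ of them. Also, $n_{k,t-1}\ge1$ for all $k$ in an index round $t$. This is because the first phase plays every arm, and a restarted arm leaves $\Omega$ only by being played.

## 4 Theoretical Analysis

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps over all rounds. If there is no positive gap, the regret is zero. As in [1, 2], $\omega_{\max}$ is the largest estimated weight of a selected arm. We read it as a deterministic bound on $[\mathbf c^\top(\mathbf I-\hat{\mathbf W}_{t-1})^{-1}]_k$ for the arms $k$ played in index rounds $t$. Put
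$$\ell=\frac{4\omega_{\max}^2m^2(m+1)\log T}{\Delta_{\min}^2},\qquad R_0(T)=\ell\,\Delta_{\max}.$$

An *epoch* of $g$ runs from round $\tau+1$, where $\tau<T$ is $0$ or an alarm of $g$, through the next alarm of $g$ or the horizon. Its *clean part* consists of those of its rounds that lie in the same segment of $g$ as $\tau+1$. An alarm of $g$ in the clean part is *false*. A round $t$ of the clean part is a *miss* for $k\in g$ if $n_{k,t-1}\ge1$ and $|\hat\mu_{k,t-1}-\mu_{k,t}|>\rho_{k,t-1}$.

**Lemma 1.** *Condition on any history up to time $\tau$ after which an epoch of $g$ begins. Then:*

*(a) the epoch ends in a false alarm with probability at most $K_g\delta$;*

*(b) each arm of $g$ has at most $2$ misses in the epoch, in expectation.*

See Section A of the supplementary material for the proof.

Each change of $g$ opens a new segment. Its *delay window* runs from the first round of that segment through the first alarm of $g$ in it. If there is no such alarm, the window is the whole segment. The *delay* is the length of the window. We use two counters.

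- $D_\Theta$ is the number of rounds that lie in some delay window.
- $D_{\mathbf W}$ is the number of rounds that open a graph segment (including round 1) or are normal rounds with $\hat{\mathbf W}_{t-1}\ne\mathbf W_t$.

**Theorem 1.** *For every environment and every grouping, PS-SEM-UCB-Gr satisfies*
$$\mathcal R(T)\le\Big[(\ell+4)\sum_{g\in G}N_gK_g+Tp+\delta TK+\mathbb E D_\Theta+K\,\mathbb E D_{\mathbf W}\Big]\Delta_{\max}.\tag{1}$$

See Section B for the proof.

The theorem of [1] is stated under two conventions. First, $d$ denotes the maximum delay. Second, graph changes are at least $K+1$ rounds apart, and each is taken to be followed by a learning phase that recovers the new graph. The estimate is then correct in every normal round except the first round of a graph segment, so $D_{\mathbf W}=N_{\mathbf W}$. Substituting into (1) gives their theorem.

**Theorem 2** (Theorem 1 of [1]). *In the setting of [1], where $D_{\mathbf W}=N_{\mathbf W}$ and all delays are at most $d$,*
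$$\begin{aligned}\mathcal R(T)\le{}&\sum_{g\in G}\Big[N_gK_gR_0(T)+\Big(\delta T+1+\frac{\pi^2m}{3}\Big)N_gK_g\Delta_{\max}\Big]\\&+\big(Tp+dN_G+\delta T(K+N_G)+N_{\mathbf W}K\big)\Delta_{\max}.\end{aligned}\tag{2}$$
*The bound remains true if the event that some delay exceeds $d$ has probability at most $\delta\big(N_G+\sum_gN_gK_g\big)$.*

*Proof.* There are fewer than $N_G$ changes, so $D_\Theta\le dN_G$ when no delay exceeds $d$. In all cases $D_\Theta\le T$. Hence
$$\mathbb ED_\Theta\le dN_G+\delta T\Big(N_G+\sum_gN_gK_g\Big).$$
Insert this into (1) and use $4\le1+\pi^2m/3$. ∎

Thus $d$ may be a sure bound or a high-probability bound. For a sure bound, (1) improves on (2), since $\delta TK\Delta_{\max}$ is the only term in $\delta$ that remains. If $d$ is the realized maximum delay, the same argument gives (2) with $\mathbb Ed$ in place of $d$. Local and global restarts are the cases $K_g=1$ and $G=\{\mathcal K\}$.

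**Remark 1.** Any proof of (2) must count undetected changes in $d$ and needs a convention on graph recovery. To see this, take $K=2$, $m=1$, $\mathbf c=(1,1)$, $\mathbf W_t=\mathbf 0$, constant rewards $0.9$ and $0.5$, $p=\delta=1/T$, and an unregularized graph fit. No alarm or refill occurs, and arm 2 is played $O(\log T)$ times. So it goes unplayed during an interval of length at least of order $T/\log T$.

On this interval only, either raise the reward of arm 2 to $1$ or set $\mathbf W_t[1,2]=1$. The observations are unchanged, so nothing is detected, and each round of the interval costs $0.1$. Yet the right side of (2) with $d=0$ is $O(\log T)$. Theorem 1 covers both cases through its two counters.

Theorem 2, like the original, leaves $d$ as a parameter. The next statement is not needed for its proof. It supplies an explicit $d$ under a separation condition of the kind used in [6, 8].

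**Corollary 1.** *Suppose that each change of a group moves the mean of one of its arms by at least $\Delta_c>0$. Put $\bar\gamma=\max_{n\le T}\gamma(n,\delta)$ and*
$$h=\Big\lceil\frac{8}{\Delta_c^2}\max\Big\{\bar\gamma,\ \log\frac{2KT^2}{\delta}\Big\}\Big\rceil,\qquad d=4L\,(h+2|G|).$$
*If every segment of every group has at least $2d$ rounds and $D_{\mathbf W}=N_{\mathbf W}$, then (2) holds with this $d$.*

See Section C for the proof. For large $T$, the tuning $\delta=1/T$ and $p=\sqrt{N_GK\log T/T}$ of [1] gives $Tp+dN_G=O\big(\sqrt{N_GKT\log T}/\Delta_c^2\big)$.

## 5 Conclusion

We derived the regret bound of [1] by multiplying the cost of one epoch by the expected number of epochs. Groups may restart in any order, and the analysis continues through false alarms. Detection speed and graph estimation enter only through the counters $D_\Theta$ and $D_{\mathbf W}$. A natural next step is a noisy structural equation model, where the graph estimate is never exact and $D_{\mathbf W}$ would have to be replaced by a measure of estimation error.

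## References

[1] B. Nourani-Koliji, S. Bilaj, A. Rezaei Balef, S. Maghsudi. Piecewise-stationary combinatorial semi-bandit with causally related rewards. arXiv:2307.14138, 2023.

[2] B. Nourani-Koliji, S. Ghoorchian, S. Maghsudi. Linear combinatorial semi-bandit with causally related rewards. *IJCAI*, 2022. arXiv:2212.12923.

[3] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

[4] Y. Gai, B. Krishnamachari, R. Jain. Combinatorial network optimization with unknown variables: multi-armed bandits with linear rewards and individual observations. *IEEE/ACM Transactions on Networking* 20, 2012.

[5] W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: general framework, results and applications. *ICML*, 2013.

[6] L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR* 23, 2022. arXiv:1902.01575.

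[7] Y. Cao, Z. Wen, B. Kveton, Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*, 2019. arXiv:1802.03692.

[8] H. Zhou, L. Wang, L. R. Varshney, E.-P. Lim. A near-optimal change-detection based algorithm for piecewise-stationary combinatorial semi-bandits. *AAAI*, 2020. arXiv:1908.10402.

[9] Y.-H. Huang, A. Gerogiannis, S. Bose, V. V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291, 2025.

[10] A. Gerogiannis, Y.-H. Huang, S. Bose, V. V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.

[11] F. Liu, J. Lee, N. Shroff. A change-detection based framework for piecewise-stationary multi-armed bandit problem. *AAAI*, 2018. arXiv:1711.03539.

[12] T. Gafni, G. Iyengar, A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.

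## Supplementary Material

### A Proof of Lemma 1

For $k\in g$, list the rewards observed from $k$ between round $\tau+1$ and the end of the segment of $g$ containing that round. Extend the list indefinitely by independent draws from $\theta_{k,\tau+1}$. Whether $k$ is played in round $t$ is decided before $\mathbf b_t$ is drawn. Hence each entry has law $\theta_{k,\tau+1}$ given the earlier entries and the history up to $\tau$, and the list is conditionally i.i.d. Throughout the clean part, the stored samples of $k$ form a prefix of this list.

(a) A false alarm requires the test to fire on a prefix of one of $K_g$ lists. Apply (F) and a union bound.

(b) A miss in round $\tau+1+s$ requires, for some $1\le n\le s$, that the average of the first $n$ entries deviate from its mean by more than $\sqrt{(m+1)\log(s)/n}$. Hoeffding's inequality bounds the probability of a deviation above $u$ by $2e^{-2nu^2}$. The miss therefore has probability at most $2s\cdot s^{-2(m+1)}\le2s^{-3}$. Bounding the probability for $s=1$ by $1$, the expected number of misses is at most
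$$1+\sum_{s\ge2}2s^{-3}\le1+\int_1^\infty2s^{-3}\,ds=2.\qquad∎$$

### B Proof of Theorem 1

We may assume $K\delta<1$, since otherwise (1) follows from $\mathcal R(T)\le T\Delta_{\max}$. The *cost* of round $t$ is $\Delta_t(\mathbf x_t)/\Delta_{\max}\le1$. The rounds counted by $D_\Theta$ or $D_{\mathbf W}$ cost at most $D_\Theta+D_{\mathbf W}$ in total. Call all other rounds *fresh*. Let $M_g$ be the number of epochs of $g$, and put $S=\sum_gK_gM_g$.

**Step 1: epochs.** Let $F_g$ be the number of false alarms of $g$, and let $B$ be the total number of misses of all arms. The probabilities that an epoch of $g$ begins after time $\tau$ sum over $\tau$ to $\mathbb EM_g$. Lemma 1 therefore gives
$$\mathbb EF_g\le K\delta\,\mathbb EM_g,\qquad \mathbb EB\le2\,\mathbb ES.$$
Every epoch of $g$ but the last ends in an alarm. If that alarm is not false, the epoch straddles one of the $N_g-1$ changes of $g$, and no two epochs straddle the same change. Thus $M_g\le N_g+F_g$, and
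$$(1-K\delta)\,\mathbb ES\le\sum_gN_gK_g.\tag{3}$$

**Step 2: fresh index rounds cost at most $B+\ell S$.** Let $t$ be such a round. Each group is either in its first segment or has had an earlier alarm in its current segment. So $t$ lies in the clean part of the current epoch of every group. Moreover, $\hat{\mathbf W}_{t-1}=\mathbf W_t$.

At most $B$ such rounds are a miss for some arm. In any other, dropping time indices, $\mu_k\le U_k\le\mu_k+2\rho_k$ for all $k$. Since $\mathbf w\ge0$,
$$\psi_t(\mathbf x_t^*)\le\sum_kw_kU_kx^*_{k,t}\le\sum_kw_kU_kx_{k,t}\le\psi_t(\mathbf x_t)+2\omega_{\max}\sum_k\rho_kx_{k,t}.$$
If the round has positive cost, some played arm has $2m\omega_{\max}\rho_k\ge\Delta_{\min}$, and hence $1\le n_{k,t-1}\le\ell$. Each play increases this count, so this happens at most $\ell$ times per arm and epoch.

**Step 3: the other fresh rounds cost at most $(K-1)D_{\mathbf W}+Tp+2S$.** A *block* is either a graph-learning phase or the first $K$ forced rounds after a refill. A block is cut short by the horizon and, in the second case, by the next refill. Blocks are disjoint. There are at most $D_{\mathbf W}+T/L$ of them, because round 1 and every round that triggers a later phase are counted by $D_{\mathbf W}$.

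Each forced round removes one arm from $\Omega$, and a refill leaves $K$ arms in it. So the forced rounds outside blocks are at most as many as the insertions made by alarms, which number at most $S$.

We claim that the fresh rounds of a block without an alarm cost at most $K-1$. This is clear unless the block has $K$ rounds, all fresh. In that case none of them triggers a new phase, so they are consecutive and together play every arm. None of them opens a segment, so $\psi_t$ is one function $\psi$ on the block, with maximum $\psi^*$. The block then earns at least $\sum_kw_k\mu_k\ge\psi^*$, and its regret is at most $(K-1)\psi^*$. Since $\mathbf 0\in\mathcal X$, we have $\psi^*=\Delta_t(\mathbf 0)\le\Delta_{\max}$, which proves the claim.

A block with an alarm costs at most one unit more, and there are at most $S$ alarms. Finally, $pL>K-p>K-1$ gives $(K-1)T/L\le Tp$. This proves the bound of Step 3.

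**Step 4: summation.** Put $A=Tp+\mathbb ED_\Theta+K\,\mathbb ED_{\mathbf W}$ and $r=\mathcal R(T)/\Delta_{\max}$. Adding the costs and using $\mathbb EB\le2\,\mathbb ES$ gives $r\le(\ell+4)\,\mathbb ES+A$. Also $r\le T$. By (3),
$$r=(1-K\delta)\,r+K\delta\,r\le(\ell+4)\sum_gN_gK_g+A+\delta TK.\qquad∎$$

### C Proof of Corollary 1

The first false alarm of $g$ ends one of its first $N_g$ epochs. By Lemma 1(a), some false alarm occurs with probability at most $\delta\sum_gN_gK_g$.

Form the lists of Section A for every arm and every $0\le\tau<T$. By Hoeffding's inequality, the probability that some prefix of length between $h$ and $T$ has an average more than $\Delta_c/4$ from its mean is at most $2KT^2e^{-h\Delta_c^2/8}\le\delta$. By Theorem 2, it suffices to show that no delay exceeds $d$ outside these two events.

**Sampling.** Any $4L$ consecutive rounds without an alarm play every arm. Indeed, in the second quarter of this window some round $t$ has $t-\tau'$ equal to a positive multiple of $L$. If a graph-learning phase meets $\{t,\dots,t+K\}$, it lies inside the window, because $K\le L$. Otherwise a refill occurs at $t$, and the next $K$ rounds play every arm.

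Without false alarms, a group has at most one alarm per segment. Any $d$ consecutive rounds meet at most two segments of each group, so they contain at most $2|G|$ alarms. Split them into $h+2|G|$ windows of length $4L$. At least $h$ of these have no alarm, so every arm is played at least $h$ times.

**Detection.** Suppose that the first change of $g$ with delay above $d$ occurs between rounds $\nu$ and $\nu+1$. The last restart $\tau\le\nu$ of $g$ is $0$ if the preceding segment is the first one. Otherwise it lies in the first $d$ rounds of that segment. In both cases, the rounds $\tau+1,\dots,\nu$ lie in one segment and number at least $d$.

An arm whose mean moves by at least $\Delta_c$ therefore holds $a\ge h$ pre-change samples. It receives its $h$-th post-change sample by round $\nu+d$. At that moment the two sample averages differ by at least $\Delta_c/2$. By Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$, the test statistic is at least
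$$\frac{2ah}{a+h}\cdot\frac{\Delta_c^2}{4}\ge\frac{h\Delta_c^2}{4}\ge\bar\gamma.$$
So $g$ has an alarm in rounds $\nu+1,\dots,\nu+d$, a contradiction. ∎
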